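# ON THE CONDITION-INDEPENDENT CONVERGENCE OF A SCALED BFGS METHOD FOR CONVEX QUADRATIC SPLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thomas proved that the BFGS method, restarted at every change of polyhedron, converges linearly on a strictly convex quadratic spline and terminates when the problem is nondegenerate. We replace the restart by an explicit scalar rescaling of the matrix, and we shorten the exact step whenever it fails an Armijo test. The resulting method keeps both properties. In addition, on every strictly convex quadratic spline on $\mathbf R^n$, degenerate or not, the asymptotic convergence factor of its function values is at most $\exp(-1/\max\{n,6\})$, regardless of the condition number $\kappa$. The same factor holds for strongly convex functions whose gradient is Lipschitz, and semismooth at the minimizer. For the splines arising from simply bound quadratic programs, with the identity as initial matrix, relative accuracy $\epsilon$ takes $O(n\log(1/\epsilon)+n(n+\kappa)\log(n\kappa))$ iterations from any starting point. Examples show that neither the restarted method nor a purely exact line search admits a factor below one that is independent of $\kappa$.

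## 1. INTRODUCTION

### Background

Consider the quadratic program

$$\min\left\{\tfrac12x^TAx-b^Tx\right\}\quad\text{subject to }\ell\le x\le u, \tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is symmetric positive definite. Li and Swetits [12] converted (1.1) into the unconstrained minimization of a strictly convex *quadratic spline* $\Phi$. This is a differentiable function that is quadratic on each of finitely many closed convex polyhedra covering $\mathbf R^n$. We call its minimizer $x^*$ *nondegenerate* if $\Phi$ is a single quadratic near $x^*$. This is the case when (1.1) satisfies strict complementarity.

Li and Swetits minimized $\Phi$ by a Newton method, which uses the Hessians of the pieces. Li [11] used conjugate gradients. Thomas [20] used the BFGS method with exact line searches, resetting the matrix to the identity at each change of polyhedron. His main result [20, Theorem 3.10] is linear convergence, together with finite termination for nondegenerate problems. He asked for an analysis without restarts, and he observed that the restarted iterates often alternate between two polyhedra and make little progress.

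Linear convergence without restarts follows from the trace and determinant technique of Powell [15] and of Byrd and Nocedal [3]. Explicit rates were obtained more recently [5, 7, 8, 19]. For strongly convex functions with Lipschitz gradient and condition number $\kappa$, Jin, Jiang, and Mokhtari give a convergence factor $1-c\kappa^{-3/2}$ for exact searches [7] and $1-c/\kappa$ for Wolfe searches [8]. Their rates that do not involve $\kappa$ require a Lipschitz Hessian [8] or self-concordance [9]. Chen's superlinear result for functions with Lipschitz gradient [4] requires twice strong differentiability at the solution. These additional hypotheses fail at a degenerate minimizer, where the Hessian jumps.

We show that such jumps need not make the rate depend on $\kappa$. Write

$$\mathcal R:=\limsup_{k\to\infty}\big(\Phi(x_k)-\Phi(x^*)\big)^{1/k},$$

with $\mathcal R=0$ if the method terminates. For the scaled method of Section 2, Theorem 3.7 retains both conclusions of Thomas's theorem. With a safeguarded exact search it adds the bound

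$$\mathcal R\le\exp(-1/\max\{n,6\})$$

for every strictly convex quadratic spline. Theorem 3.5 extends this bound to strongly convex functions with Lipschitz, semismooth gradients. Theorem 3.6 gives a nonasymptotic version for the splines arising from (1.1). To our knowledge, these are the first condition-independent rates for a BFGS method on these classes. They concern a modified algorithm, and Section 4 shows that the algorithm of [20] cannot satisfy them.

Several ingredients come from earlier work. Scaling the matrix before the update is due to Oren and Luenberger [14], and factors not exceeding one were analyzed by Al-Baali [1]. Euler's identity for homogeneous functions was used in minimization by Jacobson and Oksman [6]. The unscaled form of identity (3.9) below is Lemma 2 of Xie [21], who uses it to prove convergence of BFGS on homogeneous and other nonsmooth convex functions. Our contribution is a scaling factor for which the contraction of a suitable energy can be matched, step by step, with the change in the determinant.

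### Simply Bound Quadratic Programs

Let $0<\alpha<1/\|A\|$ and $E=I-\alpha A$. The spline associated with (1.1) is [20, (1.7)]

$$\Phi(x)=\tfrac12x^T(E-E^2)x-\alpha x^TEb+\tfrac12\|(\ell-Ex-\alpha b)_+\|^2+\tfrac12\|(Ex+\alpha b-u)_+\|^2. \tag{1.2}$$

Its Hessians lie between $E-E^2$ and $I$. It has the form

$$\Phi(x)=\tfrac12x^TMx-c^Tx+\tfrac12\sum_{j=1}^m(a_j^Tx-\beta_j)_+^2, \tag{1.3}$$

where $M$ is symmetric positive definite, $a_j\neq0$, and $m\le2n$ is the number of finite bounds.

Throughout, $\Phi$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/\mu$. Every strictly convex quadratic spline meets this assumption. Indeed, the polyhedra with nonempty interior already cover $\mathbf R^n$, and their Hessians are positive definite. Integration along segments shows that $\mu$ and $L$ can be taken as the least and greatest eigenvalues of these Hessians. For (1.2) we may take $L=1$.

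Put $F(x):=\Phi(x)-\Phi(x^*)$. We use the standard inequalities [13, Section 2.1]

$$\Phi(x')-\Phi(x)-\nabla\Phi(x)^T(x'-x)\ge\max\left\{\frac\mu2\|x'-x\|^2,\ \frac1{2L}\|\nabla\Phi(x')-\nabla\Phi(x)\|^2\right\}, \tag{1.4}$$

$$\frac\mu2\|x-x^*\|^2\le F(x)\le\frac1{2\mu}\|\nabla\Phi(x)\|^2. \tag{1.5}$$

## 2. ALGORITHM

### Scaled Quasi-Newton Methods

Choose a point $x_1$ and a symmetric positive definite matrix $B_1$. For $k\ge1$, let $g_k:=\nabla\Phi(x_k)$ and stop if $g_k=0$. Otherwise solve $B_ks_k=-g_k$, select a step length $\lambda_k>0$, and set

$$u_k:=\lambda_ks_k,\qquad x_{k+1}:=x_k+u_k,\qquad y_k:=g_{k+1}-g_k, \tag{2.1}$$

$$w_k:=\left(\frac{u_k^TB_ku_k}{y_k^Tu_k}\right)^{1/2},\qquad\gamma_k:=\left(1+\frac{w_k}n\right)^{-2}, \tag{2.2}$$

$$B_{k+1}:=\gamma_k\left(B_k-\frac{B_ku_ku_k^TB_k}{u_k^TB_ku_k}\right)+\frac{y_ky_k^T}{y_k^Tu_k}. \tag{2.3}$$

Formula (2.3) is the BFGS update of $\gamma_kB_k$. Hence $B_{k+1}$ is positive definite and $B_{k+1}u_k=y_k$. The classical method has $\gamma_k=1$, and the factor of Oren and Luenberger is $w_k^{-2}$.

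### Implementation

There are no restarts, and (2.2)–(2.3) use neither the polyhedra nor the constants $\mu,L$. Updating $B_k^{-1}$ costs $O(n^2)$ operations per iteration.

Let $\varphi(\lambda):=\Phi(x_k+\lambda s_k)$, with minimizer $\lambda^*$. The quotient $(\varphi(\lambda)-\varphi(0))/\lambda$ increases strictly from $\varphi'(0)$ to infinity. It therefore equals $\varphi'(0)/4$ at exactly one $\bar\lambda>0$. We consider three line searches.

- **Safeguarded:** $\lambda_k=\min\{\lambda^*,\bar\lambda\}$. Put $\theta:=3/16$.
- **Exact:** $\lambda_k=\lambda^*$. Put $\theta:=1/(2\sqrt\kappa)$.
- **Wolfe:** any $\lambda_k$ with $\varphi(\lambda_k)\le\varphi(0)+c_1\lambda_k\varphi'(0)$ and $\varphi'(\lambda_k)\ge c_2\varphi'(0)$, where $0<c_1<c_2<1$ are fixed. Put $\theta:=c_1(1-c_2)$.

For a spline, $\varphi$ is piecewise quadratic, so both $\lambda^*$ and $\bar\lambda$ can be found by a finite search. The constant $\theta$ appears only in the analysis.

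## 3. CONVERGENCE

In this section the iterates are generated by (2.1)–(2.3) with one of the three searches. Statements about step $k$ presume $x_k\ne x^*$, and statements about limits presume an infinite sequence. We write

$$e_k:=x_k-x^*,\qquad F_k:=F(x_k),\qquad\Delta_k:=F_k-F_{k+1},\qquad r_k:=\Delta_k/F_k,$$

$$\sigma_k:=-g_k^Tu_k,\qquad\delta_k:=y_k^Tu_k,\qquad\tau_k:=\sigma_k^2/\delta_k,\qquad h_k:=g_k^TB_k^{-1}g_k,\qquad q_k:=\|g_k\|^2/h_k.$$

Since $B_ku_k=-\lambda_kg_k$, we have $\sigma_k=\lambda_kh_k$ and $u_k^TB_ku_k=\lambda_k^2h_k$. Consequently

$$w_k^2=\frac{\tau_k}{h_k},\qquad B_{k+1}=\gamma_k\left(B_k-\frac{g_kg_k^T}{h_k}\right)+\frac{y_ky_k^T}{\delta_k}. \tag{3.1}$$

The matrix in parentheses is positive semidefinite and annihilates $u_k$. Adding (1.4) to the same inequality with the two points interchanged gives

$$\delta_k\ge\mu\|u_k\|^2,\qquad\delta_k\ge\|y_k\|^2/L. \tag{3.2}$$

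**LEMMA 3.1** *For each of the three searches, $\theta\tau_k\le\Delta_k\le\sigma_k$.*

*Proof.* The upper bound follows from convexity. A Wolfe step has $\Delta_k\ge c_1\sigma_k$ and $\delta_k\ge(1-c_2)\sigma_k$, and these give the lower bound.

A safeguarded step is a Wolfe step with both constants equal to $1/4$. Indeed, $\varphi'(\lambda^*)=0$, and convexity gives $\varphi'(\bar\lambda)\ge(\varphi(\bar\lambda)-\varphi(0))/\bar\lambda=\varphi'(0)/4$. The same calculation yields $\theta=3/16$.

For an exact step, $g_{k+1}^Tu_k=0$ and $\tau_k=\delta_k$. Inequality (1.4), with $x=x_{k+1}$ and $x'=x_k$, gives $\|u_k\|^2\le2\Delta_k/\mu$ and $\|y_k\|^2\le2L\Delta_k$. Thus $\tau_k\le\|y_k\|\|u_k\|\le2\sqrt\kappa\,\Delta_k$. ∎

We measure the amount of scaling by

$$z_k:=n\log(1+w_k/n),\qquad 0<z_k\le w_k.$$

The next lemma shows that the average of $z_k$ is bounded below by an absolute constant.

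**LEMMA 3.2** *Let $T_N:=\operatorname{tr}B_1+NL$. Then $\|B_{N+1}\|\le\|B_1\|+NL$, and for every $J\subseteq\{1,\dots,N\}$,*

$$\sum_{k=1}^Nw_k^2\le\frac{T_N}{2\mu\theta},\qquad\Big(\sum_{k\in J}w_k\Big)^2\le\frac{T_N}{2\mu\theta}\sum_{k\in J}r_k. \tag{3.3}$$

*Moreover,*

$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^Nz_k\ge\frac12. \tag{3.4}$$

*If $B_1=LI$, then for every $N\ge1$,*

$$\sum_{k=1}^Nz_k\ge\frac{2N}5. \tag{3.5}$$

*Proof.* From (3.1), (3.2), and $\gamma_k\le1$ we obtain

$$\|B_{k+1}\|\le\|B_k\|+L,\qquad\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-q_k+L.$$

This proves the norm bound, and it gives $\operatorname{tr}B_{N+1}+\sum_{k\le N}q_k\le T_N$. By (3.1), Lemma 3.1, and (1.5),

$$w_k^2=\frac{\tau_kq_k}{\|g_k\|^2}\le\frac{q_kr_k}{2\mu\theta}.$$

The two bounds in (3.3) follow from $r_k\le1$ and from the Cauchy–Schwarz inequality, respectively.

The BFGS update of a matrix $B$ multiplies its determinant by $y_k^Tu_k/u_k^TBu_k$. Taking $B=\gamma_kB_k$, we get

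$$\frac{\det B_k}{\det B_{k+1}}=w_k^2\gamma_k^{1-n}=\left(w_ke^{z_k(n-1)/n}\right)^2\le\left(z_ke^{z_k}\right)^2,$$

because $w_k=n(e^{z_k/n}-1)\le z_ke^{z_k/n}$. Let $\bar z$ be the mean of $z_1,\dots,z_N$. Applying the arithmetic-geometric mean inequality to the $z_k$, and to the eigenvalues of $B_{N+1}$, gives

$$\bar ze^{\bar z}\ge\left(\frac{\det B_1}{\det B_{N+1}}\right)^{1/(2N)}\ge\left(\frac{\det B_1}{(T_N/n)^n}\right)^{1/(2N)}.$$

The right side tends to $1$, and $\frac12e^{1/2}<1$. This proves (3.4). If $B_1=LI$, the right side is $(1+N/n)^{-n/(2N)}\ge e^{-1/2}>\frac25e^{2/5}$, which proves (3.5). ∎

It follows that scaling preserves the order of the known global rates.

**THEOREM 3.3** *For every $x_1$ and $B_1$, the iterates converge R-linearly to $x^*$, and $\mathcal R\le e^{-\theta/(2\kappa)}$. If $B_1=LI$ and $N\ge n$, then*

$$F_{N+1}\le F_1\exp\left(-\frac{4\theta N}{25\kappa}\right).$$

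*Proof.* Since $F_{k+1}=(1-r_k)F_k$ and $z_k\le w_k$, inequality (3.3) gives

$$F_{N+1}\le F_1\exp\Big(-\sum_{k\le N}r_k\Big)\le F_1\exp\left(-\frac{2\mu\theta}{T_N}\Big(\sum_{k\le N}z_k\Big)^2\right).$$

For the first claim use (3.4), the limit $T_N/N\to L$, and (1.5). For the second use (3.5) and $T_N\le2NL$. ∎

To remove $\kappa$ from the rate, we measure how far $F$ is from being homogeneous of degree two about $x^*$. Define

$$\psi(x):=\nabla\Phi(x)^T(x-x^*)-2F(x).$$

This function is locally Lipschitz and vanishes at $x^*$. Wherever $\nabla\Phi$ is differentiable, and hence almost everywhere,

$$\nabla\psi(x)=\nabla^2\Phi(x)(x-x^*)-\nabla\Phi(x). \tag{3.6}$$

For $R>0$ put

$$\chi(R):=\frac2{\mu R}\operatorname*{ess\,sup}_{\|x-x^*\|\le R}\|\nabla\psi(x)\|.$$

Then $\psi$ has Lipschitz constant $\mu R\chi(R)/2$ on the ball of radius $R$ about $x^*$. Finally, set

$$R_k:=\sqrt{2F_k/\mu},\qquad\chi_k:=\chi(R_k),\qquad\nu:=\min\{\theta,1/n\},$$

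$$V_k:=e_k^TB_ke_k,\qquad U_k:=V_k+\frac2\theta F_k.$$

The next lemma is the central estimate. When $\chi_k$ is small, the energy $U_k$ contracts by an amount governed by the same number $z_k$ that controls the determinant.

**LEMMA 3.4** *If $\chi_k\le1/2$, then*

$$U_{k+1}\le\left[(1+\nu w_k)^{-2}+2\chi_k\right]U_k. \tag{3.7}$$

*If also $x_{k+1}\ne x^*$, then*

$$\log\frac{U_k}{U_{k+1}}\ge2\nu z_k-4\chi_k(1+w_k^2). \tag{3.8}$$

*Proof.* Let $D_k:=(g_k^Te_k)^2/h_k$. We evaluate the quadratic form (3.1) at $e_{k+1}=e_k+u_k$. The matrix in parentheses annihilates $u_k$, so

$$V_{k+1}=\gamma_k(V_k-D_k)+\frac{(y_k^Te_{k+1})^2}{\delta_k},\qquad 0\le D_k\le V_k. \tag{3.9}$$

We first bound the last term. By the definition of $\psi$,

$$y_k^Te_{k+1}=g_{k+1}^Te_{k+1}-g_k^Te_k+\sigma_k=(\sigma_k-2\Delta_k)+\psi(x_{k+1})-\psi(x_k).$$

Lemma 3.1 gives $|\sigma_k-2\Delta_k|\le\sigma_k$. By (1.5), both $x_k$ and $x_{k+1}$ lie within distance $R_k$ of $x^*$. The Lipschitz bound on $\psi$ and (3.2) therefore give

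$$|\psi(x_k)|\le\chi_kF_k,\qquad|\psi(x_{k+1})-\psi(x_k)|\le\tfrac12\mu R_k\chi_k\sqrt{\delta_k/\mu}\le\chi_k\sqrt{F_k\delta_k}. \tag{3.10}$$

Using $\tau_k\le\Delta_k/\theta\le F_k/\theta$ and $\theta\le1$, we find

$$\frac{(y_k^Te_{k+1})^2}{\delta_k}\le\left(\sqrt{\tau_k}+\chi_k\sqrt{F_k}\right)^2\le\frac{\Delta_k+4\chi_kF_k}\theta.$$

Adding $2F_{k+1}/\theta$ to (3.9) now yields

$$U_{k+1}\le\gamma_k(V_k-D_k)+\frac{2F_k}\theta\left(1-\frac{r_k}2\right)+\frac{4\chi_kF_k}\theta. \tag{3.11}$$

Next we bound the middle term. By (3.10), $g_k^Te_k\ge(2-\chi_k)F_k$. Also $(1+2\chi)(1-\chi/2)^2\ge1$ for $0\le\chi\le1/2$. Together with (3.1) and Lemma 3.1, these facts give

$$(1+2\chi_k)D_k\ge\frac{4F_k^2}{h_k}=\frac{4F_k^2w_k^2}{\tau_k}\ge\frac{2F_k}\theta\cdot\frac{2\theta^2w_k^2}{r_k}.$$

By the Cauchy–Schwarz inequality,

$$\left(1+\frac{r_k}2\right)\left(1+\frac{2\theta^2w_k^2}{r_k}\right)\ge(1+\theta w_k)^2.$$

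Since $1-r_k/2\le(1+r_k/2)^{-1}$, it follows that

$$\frac{2F_k}\theta\left(1-\frac{r_k}2\right)\le\frac{2F_k}\theta\cdot\frac{1+2\theta^2w_k^2/r_k}{(1+\theta w_k)^2}\le\frac{D_k+2F_k/\theta}{(1+\theta w_k)^2}+2\chi_kD_k.$$

Substitution into (3.11) gives

$$U_{k+1}\le\frac{V_k-D_k}{(1+w_k/n)^2}+\frac{D_k+2F_k/\theta}{(1+\theta w_k)^2}+2\chi_k\left(D_k+\frac{2F_k}\theta\right).$$

The two numerators are nonnegative and sum to $U_k$. This proves (3.7).

Taking logarithms, we obtain

$$\log\frac{U_{k+1}}{U_k}\le-2\log(1+\nu w_k)+2\chi_k(1+\nu w_k)^2.$$

Because $n\nu\le1$, concavity gives $\log(1+\nu w_k)\ge n\nu\log(1+w_k/n)=\nu z_k$. Also $(1+\nu w_k)^2\le2(1+w_k^2)$. This proves (3.8). ∎

**THEOREM 3.5** *Let $\Phi$ be strongly convex with a Lipschitz gradient. Suppose that*

$$\|\nabla^2\Phi(x)(x-x^*)-\nabla\Phi(x)\|=o(\|x-x^*\|) \tag{3.12}$$

*as $x\to x^*$ through points at which $\nabla\Phi$ is differentiable. Then, for every $x_1$ and $B_1$,*

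$$\mathcal R\le\exp\left(-\min\{\theta,1/n\}\right).$$

*Proof.* By (3.6) and (3.12), $\chi(R)\to0$ as $R\to0$. Theorem 3.3 then gives $\chi_k\to0$, so (3.8) holds for all large $k$.

By (3.3), $\sum_{k\le N}(1+w_k^2)=O(N)$. Hence $\sum_{k\le N}\chi_k(1+w_k^2)=o(N)$. Summing (3.8) and applying (3.4), we obtain

$$\limsup_{N\to\infty}\frac1N\log U_{N+1}\le-\nu.$$

The result follows because $F_k\le\theta U_k/2$. ∎

Condition (3.12) holds whenever $\nabla\Phi$ is semismooth at $x^*$ [17, Section 2]. In particular it holds whenever the Lipschitz map $\nabla\Phi$ is semialgebraic [2].

The bound in Theorem 3.5 is asymptotic. For the splines (1.3), the delay before a rate of order $1/n$ takes effect can be bounded independently of the starting point and of how nearly degenerate the problem is.

**THEOREM 3.6** *Let $\Phi$ have the form (1.3) with $m\ge1$. Use the safeguarded search and $B_1=LI$. Put*

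$$\bar n:=\max\{n,6\},\qquad K:=280\,m\bar n\kappa^2,\qquad N_0:=10\,m(\bar n+30\kappa)\log K.$$

*Then, for every $x_1$ and every $N\ge1$ for which $x_{N+1}$ is defined,*

$$F_{N+1}\le F_1\exp\left(-\frac{N-N_0}{5\bar n}\right). \tag{3.13}$$

*In particular, for the spline (1.2) with $B_1=I$ and $\kappa=1/\mu$, the inequality $F_k\le\epsilon F_1$ is reached in $O(n\log(1/\epsilon)+n(n+\kappa)\log(2n\kappa))$ iterations. The implied constant is absolute.*

*Proof.* We may assume $N\ge N_0\ge\bar n$ and $x_{N+1}\ne x^*$. Then $T_N\le2NL$. Here $\theta=3/16$, so $\nu\ge1/\bar n$.

Let $t_j(x):=a_j^Tx-\beta_j$. Let $d_j:=|t_j(x^*)|/\|a_j\|$ be the distance from $x^*$ to the $j$th hyperplane. Since $\nabla\Phi(x^*)=0$,

$$\nabla\Phi(x)=M(x-x^*)+\sum_j\big[t_j(x)_+-t_j(x^*)_+\big]a_j.$$

Away from the hyperplanes, (3.6) therefore becomes

$$\nabla\psi(x)=\sum_jt_j(x^*)\big[\mathbf 1_{\{t_j(x^*)>0\}}-\mathbf 1_{\{t_j(x)>0\}}\big]a_j.$$

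The $j$th term vanishes unless $d_j\le\|x-x^*\|$. Where $t_j>0$ the Hessian dominates $a_ja_j^T$, so $\|a_j\|^2\le L$. Hence

$$\chi(R)\le\frac{2\kappa}R\sum_{j:\,d_j\le R}d_j. \tag{3.14}$$

Let $J$ be the set of indices $k\le N$ such that $d_j\le R_k<Kd_j$ for some $j$. Let $G$ consist of the remaining indices $k\le N$. We bound the sum of the $z_k$ over each set.

*The set $J$.* The sequence $R_k$ decreases, so the indices belonging to a fixed $j$ are consecutive. Between the first and last of them, $F_k$ falls by a factor of at most $K^2$. Since $r_k\le\min\{1,\log(F_k/F_{k+1})\}$, their $r_k$ sum to at most $1+2\log K$. This is at most $\frac{15}7\log K$, because $\log K\ge7$. By (3.3) and the inequality $\sqrt{NX}\le N/10+5X/2$,

$$\sum_{k\in J}z_k\le\left(N\cdot\frac{80}7\,\kappa m\log K\right)^{1/2}\le\frac N{10}+30\kappa m\log K. \tag{3.15}$$

*The set $G$.* If $k\in G$, then every $d_j\le R_k$ satisfies $d_j\le R_k/K$. Thus (3.14) gives

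$$\chi_k\le\frac{2\kappa m}K=\frac1{140\,\bar n\kappa}.$$

By (3.3), $\sum_{k\le N}(1+w_k^2)\le N+\frac{16}3\kappa N\le7\kappa N$. Therefore

$$\sum_{k\in G}4\chi_k(1+w_k^2)\le\frac N{5\bar n}.$$

The set $G$ consists of at most $m+1\le2m$ runs of consecutive indices. For a run $i,\dots,i'$, the bound $\|B_i\|\le NL$ and (1.5) give

$$\frac{U_i}{U_{i'+1}}\le(1+\theta\kappa N)\frac{F_i}{F_{i'+1}}\le\kappa N\,\frac{F_i}{F_{i'+1}}.$$

Summing (3.8) over all the runs and using the monotonicity of $F_k$, we find

$$\sum_{k\in G}z_k\le\frac{\bar n}2\log\frac{F_1}{F_{N+1}}+\bar nm\log(\kappa N)+\frac N{10}. \tag{3.16}$$

Since $\log t\le t$, the middle term satisfies

$$\bar nm\log(\kappa N)=\bar nm\log\frac N{10\bar nm}+\bar nm\log(10\bar nm\kappa)\le\frac N{10}+\bar nm\log K.$$

Adding (3.15) and (3.16) and comparing with (3.5), we conclude that

$$\frac{2N}5\le\frac{3N}{10}+\frac{\bar n}2\log\frac{F_1}{F_{N+1}}+m(\bar n+30\kappa)\log K.$$

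This is (3.13). For (1.2) we have $L=1$ and $m\le2n$. If there are no finite bounds, the same proof applies with $J$ empty and with $m$ replaced by $1$ in the constants. ∎

We now collect the results for general splines.

**THEOREM 3.7** *Let $\Phi$ be a strictly convex quadratic spline on $\mathbf R^n$. For every $x_1$ and every symmetric positive definite $B_1$, the method (2.1)–(2.3) has the following properties.*

*(a) With any of the three searches, the iterates converge R-linearly to $x^*$.*

*(b) Whether or not $x^*$ is degenerate,*

$$\mathcal R\le\begin{cases}\exp\big(-1/\max\{n,6\}\big)&\text{for the safeguarded search,}\\[2pt]\exp\big(-\min\{1/n,\ c_1(1-c_2)\}\big)&\text{for a Wolfe search,}\\[2pt]\exp\big(-1/\max\{n,2\sqrt\kappa\}\big)&\text{for the exact search.}\end{cases}$$

*(c) If $x^*$ is nondegenerate and the search is safeguarded or exact, the method terminates. More precisely, if $\Phi$ is quadratic on $\{x:\Phi(x)\le\Phi(x_{k_0})\}$, then $x_k=x^*$ for some $k\le k_0+n$.*

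*Proof.* Part (a) is Theorem 3.3.

For (b), take a ball about $x^*$ that meets only polyhedra containing $x^*$. Consider such a polyhedron with nonempty interior and Hessian $A_i$. On it, $\nabla\Phi$ is affine and vanishes at $x^*$, so

$$\nabla\Phi(x)=A_i(x-x^*),\qquad F(x)=\tfrac12(x-x^*)^TA_i(x-x^*).$$

Thus $\psi=0$ on the ball. By (3.6), condition (3.12) holds, and Theorem 3.5 applies.

For (c), an index $k_0$ as described exists by (a) and (1.5). Let $H$ be the Hessian on its level set. For $k\ge k_0$ the exact step stays in this set and gives $\Delta_k=\sigma_k/2$. The safeguard is therefore inactive, and $y_k=Hu_k$.

We use the usual conjugacy argument (cf. [14]). We claim that, for $k_0\le j<k$, we have $g_k^Tu_j=0$ and $B_ku_j$ is a positive multiple of $y_j$. The claim is vacuous for $k=k_0$.

Suppose it holds at $k$ and $g_k\ne0$. Then $u_k^TB_ku_j=-\lambda_kg_k^Tu_j=0$, so $u_k^THu_j=0$ and $y_k^Tu_j=0$. It follows that $g_{k+1}^Tu_j=0$ and $B_{k+1}u_j=\gamma_kB_ku_j$. For $j=k$, the claim at $k+1$ follows from the exact search and the secant equation.

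The steps are thus $H$-conjugate and hence linearly independent. After at most $n$ of them the gradient is zero. ∎

## 4. EXAMPLES

### The Restarted Method

The first example shows that the algorithm of [20] does not satisfy a bound independent of $\kappa$. It also shows that its finite termination requires nondegeneracy.

**PROPOSITION 4.1** *For every $\kappa>2$ there is a spline (1.2) on $\mathbf R^2$, with ratio of extreme Hessian eigenvalues equal to $\kappa$, on which the restarted method of [20] has a nonterminating run with $\mathcal R\ge1-6/\kappa$.*

*Proof.* Let $\mu=1/(2\kappa)$, and choose $p\in(0,1/2)$ with $p(1-p)=\mu$. In (1.2) take $A=\operatorname{diag}(p,1/2)$, $b=0$, and $\alpha=1$. The only constraint is that the second variable be nonnegative. Then

$$\Phi(\xi,\eta)=\tfrac\mu2\xi^2+\tfrac18\eta^2+\tfrac18(-\eta)_+^2.$$

For $t>0$, the gradients at $(t/\mu,4t)$ and $(t/\mu,-2t)$ are $t(1,1)$ and $t(1,-1)$, respectively. These are orthogonal. An exact steepest descent step therefore takes $(t/\mu,4t)$ to $(t'/\mu,-2t')$, and the next takes that point to $(t''/\mu,4t'')$, where

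$$t'=\frac{1-4\mu}{1+2\mu}\,t,\qquad t''=\frac{1-2\mu}{1+4\mu}\,t'.$$

Each step changes polyhedron and triggers a restart, so these are the iterates of [20]. Two steps multiply $\Phi$ by $(t''/t)^2$. Hence $\mathcal R=t''/t\ge1-12\mu$. ∎

### Exact Searches Without Restarts

For an exact search,

$$s_{k+1}^Ty_k=s_{k+1}^TB_{k+1}u_k=-g_{k+1}^Tu_k=0.$$

In two variables this equation determines the next search line, as in Powell's analysis [16]. The iterates therefore do not depend on the positive factors $\gamma_k$. In particular, Theorem 3.7(b) gives

$$\mathcal R\le\exp\big(-1/(2\sqrt\kappa)\big) \tag{4.1}$$

for the *classical* BFGS method with exact searches on any strictly convex quadratic spline on $\mathbf R^2$.

We next construct splines on which the iterates spiral toward $x^*$. Lewis and Overton [10] found spirals of this kind for the Euclidean norm.

**LEMMA 4.2** *For each $C\ge1$ there is $c_0>0$ with the following property. Let $0<\rho<1$, and let $\{p_k\}$ and $\{v_k\}$ be sequences in $\mathbf R^2$ of period $P\ge3$, with norms at most $C$. Suppose that*

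1. *$p_k$ and $p_{k+1}$ are independent, and $\rho p_{k+1}-p_k$ is a multiple of $p_{k+2}$;*
2. *$p_k^Tv_k=1$ and $p_{k+1}^Tv_k=\rho$;*
3. *$p_j^Tv_k\le\rho$ whenever $j\not\equiv k\pmod P$.*

*Put $\epsilon=c_0(1-\rho)$ and $x_k=\rho^kv_k$. Then there is a quadratic spline with $\mu=\epsilon$, $L=\epsilon+1/\epsilon$, and minimizer $0$, for which $\nabla\Phi(x_k)=\rho^kp_k$ and $F(x_k)=\rho^{2k}/2$. If $s_1$ is a positive multiple of $x_2-x_1$, then exact searches generate $\{x_k\}$ for every choice of positive factors $\gamma_k$.*

*Proof.* Put $\tilde p_k=p_k-\epsilon v_k$ and $\tilde v_k=v_k-\epsilon\tilde p_k$. Then $\tilde p_j^T\tilde v_k=p_j^Tv_k+O(\epsilon)$, with constants depending only on $C$. For small $c_0$ we may define $\hat p_k=\tilde p_k/(\tilde p_k^T\tilde v_k)^{1/2}$. These vectors satisfy

$$\hat p_k^T\tilde v_k=1+O(\epsilon),\qquad\hat p_j^T\tilde v_k\le\rho+O(\epsilon)\quad(j\not\equiv k).$$

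Choose $c_0$ so small that the first quantity is positive and strictly larger than the second. The convex piecewise quadratic function

$$Q(x)=\tfrac12\Big(\max_{1\le j\le P}\hat p_j^Tx\Big)_+^2$$

then has $\nabla Q(\tilde v_k)=(\hat p_k^T\tilde v_k)\hat p_k=\tilde p_k$.

Its Moreau envelope

$$Q_\epsilon(x)=\min_{x'}\left\{Q(x')+\frac{\|x-x'\|^2}{2\epsilon}\right\}$$

is convex and has a $(1/\epsilon)$-Lipschitz gradient. It is the conjugate of $Q^*+\frac\epsilon2\|\cdot\|^2$. Conjugation preserves the class of closed proper convex functions that are quadratic on finitely many polyhedra covering their domain [18, Theorem 11.14]. Hence $Q_\epsilon$ is a quadratic spline.

At $v_k=\tilde v_k+\epsilon\tilde p_k$ the minimum is attained at $x'=\tilde v_k$, so $\nabla Q_\epsilon(v_k)=\tilde p_k$. Thus $\Phi=Q_\epsilon+\frac\epsilon2\|\cdot\|^2$ satisfies $\nabla\Phi(v_k)=p_k$. It is nonnegative and positively homogeneous of degree two, which gives the stated gradients and values at $x_k$.

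Condition 2 gives $g_{k+1}^T(x_{k+1}-x_k)=0$. Thus $x_{k+1}$ minimizes $\Phi$ on the line through $x_k$ and $x_{k+1}$. By condition 1, $y_k$ is a nonzero multiple of $g_{k+2}$, so $y_k^T(x_{k+2}-x_{k+1})=0$. The next search line therefore passes through $x_{k+2}$, and induction finishes the argument. ∎

**THEOREM 4.3** *Take $B_1=I$ and allow arbitrary positive factors $\gamma_k$ in (2.3), including $\gamma_k=1$.*

*(a) There are a strictly convex quadratic spline on $\mathbf R^2$ and a starting point for which both the exact and the safeguarded search give $F_{k+1}=\frac{3-\sqrt5}2F_k$ for all $k$.*

*(b) There is an absolute constant $C_0$ such that, for every sufficiently large $\kappa$, some quadratic spline on $\mathbf R^2$ with $L/\mu\le\kappa$ has an exact-search run with $\mathcal R\ge1-C_0/\sqrt\kappa$.*

*Proof.* We first arrange the initial direction. Given a sequence from Lemma 4.2, convexity gives $\sigma_1=-g_1^T(x_2-x_1)>0$. With $u_1=x_2-x_1$, the matrix

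$$B=I-\frac{u_1u_1^T}{\|u_1\|^2}+\frac{g_1g_1^T}{\sigma_1}$$

is positive definite and satisfies $Bu_1=-g_1$. For the spline $x\mapsto\Phi(B^{-1/2}x)$, the method with $B_1=I$ therefore generates the points $B^{1/2}x_k$. This change of variables multiplies $L/\mu$ by at most the condition number of $B$.

(a) Let $p_k$ be the unit vector at angle $2\pi k/5$, and let $\rho=2\cos(2\pi/5)=(\sqrt5-1)/2$. Then $\rho p_{k+1}-p_k=p_{k+2}$. Define $v_k$ by condition 2. For $j=k,\dots,k+4$, the products $p_j^Tv_k$ are

$$1,\quad\rho,\quad-\rho,\quad-1,\quad0.$$

Lemma 4.2 applies and gives $F_{k+1}=\rho^2F_k$. Since $p_k^Tv_{k+1}=0$, we have $\sigma_k=\rho^{2k}$. Thus $\Delta_k/\sigma_k=(1-\rho^2)/2>1/4$, and the safeguard is never active.

(b) For small $t>0$, let the counterclockwise angle from $p_k$ to $p_{k+1}$ be

$$\phi_k=\pi/3+\eta_k,\qquad\eta_k=t\cos(k\pi/3).$$

Six consecutive angles sum to $2\pi$. Condition 1 is equivalent to

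$$\rho\,\|p_{k+1}\|\sin\phi_{k+1}=\|p_k\|\sin(\phi_k+\phi_{k+1}).$$

Starting from $p_0=(1,0)$, this recursion defines a sequence of period six when

$$\rho^6=\prod_{k=1}^6\frac{\sin(\phi_k+\phi_{k+1})}{\sin\phi_{k+1}}.$$

Over one period,

$$\sum\eta_k=0,\qquad\sum\eta_k^2=3t^2,\qquad\sum(\eta_k+\eta_{k+1})^2=9t^2.$$

The second derivative of $\log\sin$ equals $-4/3$ at both $\pi/3$ and $2\pi/3$. Hence $6\log\rho=-4t^2+O(t^3)$. Thus $\rho<1$ for small $t$, and $\rho\to1$ continuously as $t\to0$.

Define $v_k$ by condition 2. As $t\to0$, the $p_k$ tend to the vertices of a regular hexagon and the $v_k$ converge. For $j=k,\dots,k+5$, the products $p_j^Tv_k$ tend to

$$1,\quad1,\quad0,\quad-1,\quad-1,\quad0.$$

The second product equals $\rho$ exactly, so condition 3 holds for small $t$. Lemma 4.2 applies with $C$ independent of $t$.

Moreover $\sigma_1\to1$, so $B$ tends to a positive definite limit. The final spline therefore has $L/\mu\le C_1(1-\rho)^{-2}$ for an absolute constant $C_1$. Choose $t$ so that this bound equals $\kappa$. Then

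$$\mathcal R=\rho^2\ge1-2\sqrt{C_1/\kappa}.\qquad∎$$

Both examples extend to every $n\ge2$. Add a multiple of the squared norm of the remaining variables, with curvature between $\mu$ and $L$, and start those variables at zero.

## 5. CONCLUSIONS

Replacing the restart of [20] by the factor (2.2), and safeguarding the exact search, preserves linear convergence and nondegenerate finite termination on strictly convex quadratic splines. It also makes the asymptotic convergence factor depend on the dimension alone.

The examples mark the limits of this statement. By Theorem 4.3(a), linear convergence cannot be improved to superlinear convergence on general degenerate splines. By Theorem 4.3(b), the safeguard cannot be omitted, and for each fixed $n\ge2$ the order $1/\sqrt\kappa$ in the exact-search bound is sharp. In the plane, (4.1) and Theorem 4.3(b) show that the worst-case factor of classical BFGS with exact searches on these splines is $1-\Theta(\kappa^{-1/2})$.

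### Directions of Future Research

*Dimension.* We do not know whether the order $1/n$ in Theorem 3.7(b) is optimal for this method.

*Initial Phase.* The delay $N_0$ in Theorem 3.6 still depends on $\kappa$. It would be useful to know whether this dependence can be made logarithmic.

*Unscaled Updates.* When $\gamma_k=1$, the term $V_k-D_k$ in (3.11) does not contract. Our argument therefore gives no condition-independent rate for the classical update.

*Numerical Testing.* All results here assume exact arithmetic. The scaled method remains to be tested on the ill-conditioned problems of [20].
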